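# How Often Must the Full Model Move? The Optimal Round Complexity of Submodel Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsified training evaluates the loss only on submodels: a frozen model, called the shift, plus $K$ trainable parameters out of $d$. We determine how often the submodels must be replaced in order to minimize the original loss, when any amount of training is allowed in between. For convex $L$-smooth losses in high dimension and sketches of rank $K$, the minimax error after $T$ rounds is $\Theta(LR^2\min\{T^{-2},(d/K-1)T^{-3}\})$. For $K$-sparse changes chosen by any rule, including magnitude pruning, it is $LR^2\min\{T^{-2},(d/K)^2T^{-3}\}$ up to powers of $\log(d/K)$. Thus, with a small fixed fraction of the parameters, the number of rounds grows as the cube root of the condition number, below the square root required by Nesterov's method. The lower bounds hold for all randomized methods, even if they see the entire loss on each submodel. The case $T=1$ shows that the error floor of Model-Agnostic Sparsified Training is unavoidable.

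## 1 Introduction

Training a model with weights $x\in\mathbb R^d$ means solving

$$\min_{x\in\mathbb R^d} f(x). \tag{1}$$

Many methods for large models cannot evaluate $f$ wherever they like. They freeze a model and train a small correction to it. Demidovich et al. (2025) formalized this as Model-Agnostic Sparsified Training (MAST):

$$\min_{x\in\mathbb R^d} f_{\mathcal D}(x):=\mathbb E\big[f(v+\mathbf S(x-v))\big]. \tag{2}$$

Here $v$ is a fixed shift and $\mathbf S$ is a random sketch with $\mathbb E\mathbf S=\mathbf I$. They proved that sketched SGD solves (2). They also showed that, for Rand-$K$ sketches, a solution of (2) solves (1) up to an error of $\frac L2(\frac dK-1)\|x^\star-v\|^2$.

This leaves open what submodels can achieve on problem (1) itself. Is the error floor necessary? If the shift has to move, how often? Does long training of each submodel help, and does magnitude pruning do better than random sketching? Contractive compressors such as magnitude pruning are the main direction that Demidovich et al. leave for future work.

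There is a simple baseline. About $d/K$ submodels through one point reveal the gradient there, so Nesterov's method reaches error $O(LR^2/T^2)$ with $T$ shifts. We show that this baseline is not optimal, and we find the optimal rate.

### 1.1 Motivating examples

**Independent Subnetwork Training** (IST; Yuan et al., 2022) gives each worker a subnetwork, trains it locally, and then reassigns the subnetworks. Its purpose is to make reassignments rare.

**Chains of adapters** (Xia et al., 2024; Malinovsky et al., 2024) train a small correction, merge it into the frozen weights, and start again. Each merge is a change of shift.

**Dynamic sparse training** (Lin et al., 2020; Evci et al., 2020) changes the mask at will but keeps at most $K$ weights active. A device that stores the shift needs only sparse messages to follow such a method. A new shift requires a dense download.

**Contributions.**

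- For sketches of rank $K$, we find the minimax error after $T$ rounds up to universal constants, for both smooth and Lipschitz convex losses (Theorem 1).
- We give a method that attains the new rates with polynomially many sketched gradients (Theorem 2). On strongly convex losses it converges linearly to the solution of (1).
- For $K$-sparse changes under an arbitrary pruning rule, we find the minimax error up to powers of $\log(d/K)$ (Theorem 3).
- We develop lower bounds against oracles that reveal the loss on unbounded sets of dimension proportional to $d$.

**Paper organization.** Section 2 defines submodels and rounds, and Section 3 defines the problem classes. Section 4 treats linear sketches and Section 5 treats sparse changes. Section 6 lists what remains open. The proofs are in the Appendix.

## 2 Submodels

Fix $1\le K<d$ and write

$$p=K/d,\qquad q=1-p,\qquad \omega=q/p=d/K-1.$$

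The letters $c,C$ denote positive universal constants, which may change between occurrences.

**Definition 1.** A *sketched submodel* is an affine subspace $\mathcal Q=v+E$ with $\dim E=K$. A *sparse submodel* is a set $\mathcal Q=\{x:\|x-v\|_0\le K\}$. In one *round*, a method chooses at most $M$ submodels and then learns the restriction of $f$ to each. Its choices may be random and may depend on all earlier rounds. After $T$ rounds it outputs any point $\hat x\in\mathbb R^d$.

Computation is unrestricted. Our upper bounds use only the restrictions of $f$. Our lower bounds hold even if the method also learns the full gradient at every point of every submodel.

**Example 1.** If $\mathbf S$ has rank $K$, then $f(v+\mathbf S(\cdot-v))$ is determined by $f$ on a sketched submodel. The sketches in MAST can be drawn in advance, so a whole run with $M$ such sketches is one round. A communication round of IST with $M$ workers is also one round, whatever the local solver and message length.

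**Example 2.** The points $v+\mathrm{Top}K(x-v)$ lie in one sparse submodel for all $x$. A whole run of dynamic pruning with a fixed shift is therefore one round with $M=1$.

## 3 Problem properties

**Assumption 1.** The function $f$ is convex and differentiable. It has a minimizer $x^\star$ within distance $R$ of a given point $x^0$. We write $f^\star=f(x^\star)$.

We consider two classes. In the *smooth* class, $\nabla f$ is $L$-Lipschitz. In the *Lipschitz* class, $f$ is $G$-Lipschitz. The *minimax error* $\mathcal E(T)$ is the infimum of all $\varepsilon$ for which some $T$-round method achieves $f(\hat x)-f^\star\le\varepsilon$ with probability at least $2/3$ on every $f$ in the class.

As usual in oracle complexity, the dimension is large.

**Assumption 2.** $d\ge C\,\big(T^2/(pq)\big)^4\log(Md)$.

For fixed $T$ and $p$, this allows exponentially many submodels per round.

The objective (2) is a smoothing of $f$ whose noise depends on $x-v$, so it changes whenever the shift moves. Momentum needs an objective that is consistent between rounds. We therefore use

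$$F_s(x)=\mathbb E f(x+sZ),\qquad \mathbb EZ=0,\quad\|Z\|\le1,$$

where the law of $Z$ depends on neither $x$ nor $v$.

**Lemma 1.** The function $F_s$ is convex, and $f\le F_{s'}\le F_s$ for $0\le s'\le s$. Moreover, $F_s\le f+Ls^2/2$ in the smooth class and $F_s\le f+Gs$ in the Lipschitz class.

## 4 Sketched setting

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $M\ge C(T^2/q^2+1/p)$. For sketched submodels, up to universal constant factors,*

$$\mathcal E(T)\asymp LR^2\min\Big\{\frac1{T^2},\frac{\omega}{T^3}\Big\}\quad\text{in the smooth class},$$

$$\mathcal E(T)\asymp GR\min\Big\{\frac1{\sqrt T},\frac{\sqrt\omega}{T^{3/2}}\Big\}\quad\text{in the Lipschitz class}.$$

*The lower bounds hold for every $M\ge1$ allowed by Assumption 2.*

The theorem has three consequences.

**1.** With one round, the smooth error is of order $\min\{1,\omega\}LR^2$. Hence, up to a constant, no fixed-shift method improves on the better of the MAST bound and the trivial bound.

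**2.** The first term in each minimum is the classical optimal rate with one full gradient per round. Submodel training beats it once $T\gg\omega$ in the smooth class, and once $T\gg\sqrt\omega$ in the Lipschitz class. In the latter class, the number of rounds falls from $\varepsilon^{-2}$ to $\omega^{1/3}\varepsilon^{-2/3}$.

**3.** Submodels with 99% of the parameters give the same exponent as submodels with 1%.

**Corollary 1.** *In the setting of Theorem 1, let $f$ be $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu\ge2$, and let $\varepsilon\le\mu R^2/2$. Put $T_\star=\min\{\sqrt\kappa,(\omega\kappa)^{1/3}\}$. Reaching error $\varepsilon$ requires $cT_\star$ rounds, and $C(1+T_\star)\log(\mu R^2/\varepsilon)$ rounds suffice.*

These results also cover an average of client losses. For the upper bounds, give all clients the same submodels and average their replies. The lower bounds hold already for identical clients.

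### 4.1 A method with a moving shift

The key fact is that one round gives unbiased access to $\nabla F_s$ on a whole ball of radius proportional to $s$.

**Definition 2.** A *local estimator* with reach $\rho$ and variance factor $V$ is given a center $v$ and a radius $r$. Put $s=r/\rho$. At any $x$ with $\|x-v\|\le r$, it returns a vector $g$ such that, conditionally on $x$ and all earlier samples,

$$\mathbb Eg=\nabla F_s(x),\qquad \mathbb E\|g-\beta\|^2\le\sigma^2.$$

Here $(\beta,\sigma^2)=(\nabla f(v),VL^2(r+s)^2)$ in the smooth class and $(\beta,\sigma^2)=(0,VG^2)$ in the Lipschitz class.

**Lemma 2.** Let $\min\{K,d-K\}\ge4$ and let $Z$ be uniform on the unit sphere. There is a local estimator with $\rho=1/(8\sqrt\omega)$ and $V=4/p$. Except with probability $Ce^{-c\min\{K,d-K\}}$, each sample is computed from $\beta$ and one gradient of $f$ restricted to a sketched submodel through $v$. This submodel is drawn before $x$ is known.

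> **Algorithm 1: Moving-Shift Sketched Gradient**
>
> **Parameters:** $T,\lambda,b$. Put $A_t=\lambda t^3$, $a_t=A_t-A_{t-1}$ and $r_t=12R/(t\sqrt T)$.
>
> Set $x=z=x^0$ and $t=1$. While $t\le T$:
>
> 1. Set $v=(A_{t-1}x+a_tz)/A_t$. Use the local estimator on the ball $\mathbb B$ with center $v$ and radius $r_t$.
> 2. Let $y_1$ minimize $\langle\beta,\cdot\rangle$ on $\mathbb B$. For $j=1,\dots,b$, sample $g_j$ at $y_j$ and set $y_{j+1}=\mathrm{proj}_{\mathbb B}(y_j-\gamma g_j)$, where $\gamma=2r_t/(\sigma\sqrt b)$.
> 3. Let $\bar y$ and $\bar g$ be the averages of $y_1,\dots,y_b$ and $g_1,\dots,g_b$. Let $\hat g$ be the average of fresh samples at $y_1,\dots,y_b$.
> 4. Set $\theta=\min\{1,A_tr_t/(2a_t^2\|\bar g\|)\}$ and update
> $$x\leftarrow\frac{(1-\theta)A_{t-1}x+\theta A_t\bar y}{A_{t-1}+\theta a_t},\qquad z\leftarrow z-\theta a_t\hat g.$$
> 5. If $\theta=1$, increase $t$ by one.
>
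> **Return** $x$.

**Theorem 2.** *Let Assumption 1 hold and set $b=\lceil49V\rho^2(1+\rho)^2T^2\rceil$. Take $\lambda=\rho^2/(216L)$ in the smooth class and $\lambda=\rho R/(36GT^{3/2})$ in the Lipschitz class. Algorithm 1 makes at most $9T/4$ iterations in expectation. Its output satisfies, respectively,*

$$\mathbb Ef(x)-f^\star\le\frac{540LR^2}{\rho^2T^3},\qquad \mathbb Ef(x)-f^\star\le\frac{90GR}{\rho T^{3/2}}.$$

*The same holds for a random $x^0$ with $\mathbb E\|x^0-x^\star\|^2\le R^2$.*

With Lemma 2, each iteration is one round. Suppose that $K\le d/2$ and that the second term in Theorem 1 is the smaller one. The method then uses $O(\frac dK\cdot\frac{LR^2}\varepsilon)$ sketched gradients in the smooth class and $O(\frac dK\cdot\frac{G^2R^2}{\varepsilon^2})$ in the Lipschitz class. These are also the standard bounds for plain sketched gradient descent, which moves the shift at every step.

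The evaluations inside a round are sequential. This implementation therefore saves changes of shift, but it still exchanges many $K$-dimensional messages between them.

### 4.2 Hiding directions from a subspace

Classical hard functions hide directions from finitely many query points. This is not enough here. For example, $O(d^2/K^2)$ coordinate subspaces determine any quadratic in one round.

We hide the useful directions among many decoys. A subspace can correlate with all the decoys, but for most of them it does so only far from their convex hull.

**Lemma 3.** Let $0<\tau\le pq$ and $d\ge C\tau^{-4}\log(N/\tau)$. There are unit vectors $u_1,\dots,u_N$ with $|\langle u_i,u_j\rangle|\le\tau^2/2$ for $i\ne j$ that have the following property. Let $n\ge1$ and $P=\sqrt n\,\mathrm{conv}\{\pm u_j\}$. For every sketched submodel $\mathcal Q$, all but at most $8d^2/\tau^2$ indices $j$ satisfy

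$$|\langle u_j,x\rangle|\le\frac3{\sqrt\omega}\,\mathrm{dist}(x,P)+\frac{3\tau\sqrt n}q\qquad\text{for all }x\in\mathcal Q. \tag{3}$$

The number of exceptions does not depend on $N$. Our hard function is a chain whose offsets grow with $\mathrm{dist}(x,P)$, so (3) keeps later links hidden on all of $\mathcal Q$. The growing offsets multiply the smoothness constant by about $1+T/\omega$, which explains the rate.

### 4.3 Discussion of related works

**Submodel training.** Khaled and Richtárik (2019) analyzed gradient descent with compressed iterates and obtained convergence to a neighborhood. Shulgin and Richtárik (2024) identified the bias of IST on quadratics with one local step. Malinovsky et al. (2024) proved exact convergence for a chain of random low-rank subspaces. With one subspace per round, their bound is $O(\frac dK\kappa\log\frac1\varepsilon)$. These works study particular methods. We know of no earlier lower bound for arbitrary methods with full access to submodels.

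**Smoothing and ball acceleration.** Our upper bound follows a strategy from parallel optimization: smooth the loss, then accelerate over small balls (Duchi et al., 2012; Bubeck et al., 2019; Carmon et al., 2020). The closest work is that of Carmon et al. (2023). Their reweighted point queries have reach about $d^{-1/2}$ and give depth $\tilde O(d^{1/3}\varepsilon^{-2/3})$ for Lipschitz losses. Lemma 2 shows that subspaces have a reach depending only on $K/d$. The damping in Algorithm 1 is adapted from Carmon et al. (2022).

**Lower bounds.** With polynomially many point queries per round, the classical rates cannot be improved in high dimension (Nemirovski, 1994; Woodworth et al., 2018; Diakonikolas and Guzmán, 2019). We use Nemirovski's chain and smooth it, as the latter two works do. The idea of adding a wall is due to Bubeck et al. (2019). All these bounds concern local oracles, and Theorem 1 shows that their rates do not carry over to submodels.

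## 5 Sparse setting

A sparse submodel is a union of $\binom dK$ subspaces, and the method may move among them freely within a round. On the other hand, all of them are aligned with the coordinates.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $M\ge1$, and let $p\le c$. For sparse submodels and the smooth class,*

$$\frac{c\,LR^2}{\log^3(1/p)}\min\Big\{\frac1{T^2},\frac1{p^2T^3}\Big\}\le\mathcal E(T)\le C\,LR^2\min\Big\{\frac1{T^2},\frac1{p^2T^3}\Big\}.$$

*The upper bound takes $O(T^3)$ gradient evaluations if $M\ge CT^2$, and $\exp(O(p^{-1}\log^2d))$ evaluations if $M=1$.*

Corollary 1 carries over with $p^{-2}$ in place of $\omega$, up to powers of $\log(1/p)$. In particular, fix a small $p$ and take $M=1$. Then $O(\kappa^{1/3}\log\frac1\varepsilon)$ dense models suffice in total, and every query differs from one of them in at most $pd$ weights. No pruning rule can lower the exponent $1/3$.

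For $T\ge p^{-2}$, the optimal sparse error exceeds the optimal sketched error by a factor $d/K$, up to logarithms. In the worst case, the best adaptive masks are thus weaker than random dense sketches of the same rank.

The upper bound uses a quantized shift. If $x$ and $v$ are close and are rounded to the same randomly translated grid, the results differ in few coordinates, and the rounding error serves as the smoothing noise. The lower bound makes the loss depend on $x$ through a robust regression estimate, which sparse changes can barely move.

### 5.1 Discussion of related works

Lin et al. (2020) analyze dynamic pruning with a fixed shift and obtain an error floor. The theory of iterative thresholding compares the output with the best sparser vector (Liu and Barber, 2020; Axiotis and Sviridenko, 2022), and Lin et al. (2026) prove conditional hardness for that problem. Theorem 3 instead concerns the unrestricted minimizer, and its lower bound is unconditional.

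The proof borrows several tools: subtractive dithering (Schuchman, 1964), Chebyshev extrapolation in the spirit of Nisan and Szegedy (1994), and random rounding to control adaptivity (Impagliazzo et al., 2022). The decoder is in the tradition of Huber (1964) and Candès and Tao (2005).

## 6 Conclusions and future work

Submodel training with a fixed shift has an unavoidable error floor. With $T$ rounds, the best possible error on smooth convex losses eventually decays as $T^{-3}$, for both linear sketches and arbitrary pruning rules.

Several questions remain open. The results require convexity and a large dimension. Theorem 3 leaves a gap of $\log^3(1/p)$, and Corollary 1 leaves a gap of $\log(1/\varepsilon)$. Our lower bounds apply to IST with coordinate masks frozen for a whole round and one short message per worker, but our upper bounds do not. That more restricted setting may be harder.

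# Appendix

## A Basic facts

Facts (F1)–(F4) are standard concentration bounds; see Vershynin (2018).

**(F1)** If $Z$ is uniform on the unit sphere of $\mathbb R^\ell$, then $\Pr(|\langle Z,a\rangle|>t\|a\|)\le2e^{-\ell t^2/2}$. A $\chi^2_k$ variable lies in $[k/2,2k]$ except with probability $2e^{-ck}$.

**(F2)** Let $u,u'$ be independent and uniform on $\{\pm d^{-1/2}\}^d$, let $\Pi$ be an orthogonal projection, and let $0<\tau\le1$. By the Hoeffding and Hanson–Wright inequalities, each of $|u^\top\Pi u'|$ and $|u^\top\Pi u-\mathrm{tr}\,\Pi/d|$ exceeds $\tau$ with probability at most $2e^{-c\tau^2d}$.

**(F3)** A standard Gaussian $j\times\ell$ matrix has norm at most $\sqrt j+\sqrt\ell+t$, except with probability $e^{-t^2/2}$. If $j\ge\ell$, its least singular value is at least $\sqrt j-\sqrt\ell-t$, with the same exceptional probability.

**(F4)** A sum of independent Bernoulli variables with mean at most $K/4$ reaches $K$ with probability at most $(e/4)^K$.

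**(F5)** For $k\ge2$, the function $\frac12\|\cdot\|_k^2$ is $(k-1)$-smooth in $\|\cdot\|_k$ (Ball et al., 1994). A closed convex function is $k$-smooth in a norm if and only if its conjugate is $1/k$-strongly convex in the dual norm.

**(F6)** Let $f$ be convex. Suppose that every $x$ has a vector $g$ with $f(x+h)\le f(x)+\langle g,h\rangle+\frac L2\|h\|^2$ for all $h$. Then $f$ is differentiable and $L$-smooth.

**Proof of Lemma 1.** The function $F_s(x)$ is jointly convex in $(x,s)$. Jensen's inequality gives $F_s(x)\ge F_0(x)=f(x)$, so it is nondecreasing in $s\ge0$. The upper bounds follow by averaging the smoothness or Lipschitz inequality. ∎

## B Upper bounds

### B.1 Convergence analysis: proof of Theorem 2

Fix an iteration and condition on the past. Write $r=r_t$, $s_t=r_t/\rho$, $F=F_{s_t}$ and $h=\frac1b\sum_j\nabla F(y_j)$.

*The inner loop.* For $w\in\mathbb B$, the projection inequality and Young's inequality give

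$$\langle g_j,y_j-w\rangle\le\frac{\|y_j-w\|^2-\|y_{j+1}-w\|^2}{2\gamma}+\frac\gamma2\|g_j-\beta\|^2+\langle\beta,y_j-y_{j+1}\rangle.$$

The last terms sum to $\langle\beta,y_1-y_{b+1}\rangle\le0$, by the choice of $y_1$. Averaging and maximizing over $w$ yields

$$\frac1b\sum_j\langle g_j,y_j-v\rangle+r\|\bar g\|\le\frac{2r^2}{\gamma b}+\frac\gamma{2b}\sum_j\|g_j-\beta\|^2.$$

Let $\zeta$ be the right side plus $|\frac1b\sum_j\langle\nabla F(y_j)-g_j,y_j-v\rangle|$. The added sum consists of martingale differences with variance at most $r^2\sigma^2$. Hence $\mathbb E\zeta\le3r\sigma/\sqrt b$. By convexity, every $w\in\mathbb R^d$ satisfies

$$F(\bar y)\le F(w)+\langle h,v-w\rangle-r\|\bar g\|+\zeta. \tag{4}$$

Given Step 2, the mean of $\hat g$ is $h$. Also, $\mathbb E\|\hat g-\bar g\|^2\le2\sigma^2/b$.

*The potential.* Define

$$\Phi=A_{t-1}\big(F_{s_t}(x)-f^\star\big)+\tfrac12\|z-x^\star\|^2\ge0.$$

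A plus sign marks values after the iteration. Whether or not $t$ increases, Lemma 1 gives

$$\Phi^+\le(A_{t-1}+\theta a_t)\big(F(x^+)-f^\star\big)+\tfrac12\|z^+-x^\star\|^2.$$

Put $B_t=F(x^\star)-f^\star\ge0$. Add (4) at $w=x$ and $w=x^\star$ with weights $A_{t-1}$ and $a_t$:

$$A_t\big(F(\bar y)-f^\star\big)\le A_{t-1}\big(F(x)-f^\star\big)+a_tB_t+a_t\langle h,z-x^\star\rangle-A_tr\|\bar g\|+A_t\zeta.$$

Convexity at $x^+$ and expansion of $\|z^+-x^\star\|^2$ now give

$$\Phi^+-\Phi\le\theta a_t\langle h-\hat g,z-x^\star\rangle-\theta A_tr\|\bar g\|+\theta^2a_t^2\|\bar g\|^2+a_t^2\|\hat g-\bar g\|^2+a_tB_t+A_t\zeta.$$

The first term has mean zero, because $\theta$ is determined by Step 2. The next two sum to at most $-\frac12\theta A_tr\|\bar g\|$. Note that $\lambda t^2\le a_t\le3\lambda t^2$. If $\theta<1$, then

$$\tfrac12\theta A_tr\|\bar g\|=\frac{A_t^2r^2}{4a_t^2}\ge\frac{t^2r^2}{36}=\frac{4R^2}T.$$

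*The error terms.* Lemma 1 and the choice of $\lambda$ give $a_tB_t\le R^2/T$ in both classes. Put $\Lambda=\sqrt V\rho(1+\rho)$. Substitution gives $a_t\sigma\le\Lambda R\sqrt T/6$ in both classes, and therefore $A_tr\sigma\le tr\,a_t\sigma\le2\Lambda R^2$. Since $b\ge49\Lambda^2T^2$, we get $2a_t^2\sigma^2/b+3A_tr\sigma/\sqrt b\le R^2/T$. Altogether,

$$\mathbb E\Phi^+-\Phi\le\frac{2R^2}T\big(\Pr(\theta=1)-\Pr(\theta<1)\big).$$

At most $T$ iterations have $\theta=1$. Let $D$ count the others. Initially $\mathbb E\Phi\le R^2/2$. Sum the inequality over the first $j$ iterations of the stopped process, let $j\to\infty$, and use Fatou's lemma:

$$\mathbb E\Phi_{\rm final}+\frac{2R^2}T\,\mathbb ED\le\frac52R^2.$$

Thus $\mathbb ED\le5T/4$ and $\mathbb Ef(x)-f^\star\le5R^2/(2\lambda T^3)$. ∎

### B.2 Random subspaces: proof of Lemma 2

Put $m=\lfloor\min\{K,d-K\}/2\rfloor$ and $k=K-m$. Draw a uniformly random $k$-dimensional subspace $E$, then a uniformly random $m$-dimensional subspace $E'\subset E^\perp$. The submodel is $v+E+E'$, and it is used for one sample only. Write $P_E$ for the orthogonal projection onto $E$.

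Given $x$, write $x-v=\|x-v\|u$ with $\|u\|=1$. Draw $Z$ and put $w=x-v+sZ$. If

$$|\langle w,u\rangle|\le\|w\|\,\|P_Eu\|, \tag{5}$$

draw $w'$ uniformly from the nonempty sphere

$$\{w'\in E:\ \|w'\|=\|w\|,\ \langle w',u\rangle=\langle w,u\rangle\}.$$

Otherwise put $w'=w$.

The vectors $w$ and $w'$ have the same norm and the same component along $u$. Both laws are invariant under orthogonal maps that fix $u$. Hence the laws coincide, and $v+w'$ is distributed as $x+sZ$. Return

$$g=\beta+\Big(P_E+\frac{d-k}mP_{E'}\Big)\big(\nabla f(v+w')-\beta\big).$$

Averaging over $E'$ gives $\nabla f(v+w')$, so $\mathbb Eg=\nabla F_s(x)$. Similarly,

$$\mathbb E\|g-\beta\|^2\le\frac{d-k}m\,\mathbb E\|\nabla f(v+w')-\beta\|^2.$$

The variance bound follows from $(d-k)/m\le4/p$ and $\|w'\|\le r+s$. When (5) holds, $g$ needs only one gradient of the restriction of $f$.

It remains to bound the probability that (5) fails. The ratio $\|P_Eu\|^2/\|P_{E^\perp}u\|^2$ is distributed as $\chi_k^2/\chi^2_{d-k}$. By (F1), except with probability $Ce^{-c\min\{K,d-K\}}$, it is at least $k/(4(d-k))\ge1/(12\omega)$, and also $|\langle Z,u\rangle|\le\min\{\rho,1/2\}$. On this event,

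$$\frac{\langle w,u\rangle^2}{\|w\|^2-\langle w,u\rangle^2}\le\frac{(2\rho s)^2}{3s^2/4}=\frac1{12\omega},$$

which implies (5). ∎

### B.3 Proof of the upper bounds in Theorem 1 and Corollary 1

One round with $\lceil1/p\rceil$ coordinate subspaces reveals a full gradient. Accelerated gradient descent and the subgradient method (Nesterov, 2018) then give the first term in each minimum.

For $T\ge18$, run Algorithm 1 with parameter $\lfloor T/18\rfloor$ and the estimator of Lemma 2. An iteration uses $2b+\lceil1/p\rceil\le C(T^2/q^2+1/p)$ submodels, all drawn at its start. By Markov's inequality, the run exceeds $T$ iterations with probability at most $1/8$. Its error exceeds eight times the bound of Theorem 2 with probability at most $1/8$. By Assumption 2, condition (5) fails at some point in the first $T$ iterations with probability at most $1/12$. These probabilities sum to $1/3$.

For $T<18$ and $\omega\ge1$, output $x^0$.

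For $T<18$ and $\omega<1$, use MAST with $v=x^0$. Take $j=\lfloor1/q\rfloor\ge2$ disjoint blocks of $d-K$ coordinates. Let $\mathbf S$ zero a uniformly random block, multiply the other blocks by $j/(j-1)$, and keep the remaining coordinates. Then $\mathbb E\mathbf S=\mathbf I$ and $\mathbb E\|(\mathbf S-\mathbf I)h\|^2\le\|h\|^2/(j-1)\le2\omega\|h\|^2$. One round reveals $f_{\mathcal D}$. Its minimizer $\hat x$ over the ball of radius $R$ around $x^0$ satisfies $f(\hat x)\le f_{\mathcal D}(\hat x)\le f_{\mathcal D}(x^\star)$. The last value is at most $f^\star+\omega LR^2$ or $f^\star+\sqrt{2\omega}\,GR$, respectively.

For Corollary 1, apply Theorem 2 with parameter $\lceil C(\omega\kappa)^{1/3}\rceil$. The expected error is at most $\mu R^2/4$, so $\mathbb E\|x-x^\star\|^2\le R^2/2$. Restart $O(\log(\mu R^2/\varepsilon))$ times, halving $R^2$ each time, and truncate the whole run as above. If $\sqrt\kappa$ is the smaller term, restart accelerated gradient descent instead. ∎

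### B.4 Sparse changes: proof of the upper bound in Theorem 3

A sparse submodel determines $\nabla f$ at every point that differs from its shift in fewer than $K$ coordinates. This gives the bound $O(LR^2/T^2)$, which also covers $T<36$.

For the second term we run Algorithm 1 with parameter $\lfloor T/36\rfloor$, $\rho=p/4$ and $V=4$, and truncate as in B.3. Each iteration takes two rounds, the first of which computes $\beta=\nabla f(v)$. There are $O(T^3)$ samples in total.

Let $Z$ be uniform on $[-d^{-1/2},d^{-1/2}]^d$. For $\xi\in[0,1)^d$, let $[x]_\xi$ be the point of the grid $\frac{2s}{\sqrt d}(\mathbb Z^d+\xi)$ nearest to $x$. For uniform $\xi$, the point $[x]_\xi$ is distributed as $x+sZ$. The coordinates of $[x]_\xi$ and $[v]_\xi$ differ independently of one another. The expected number of differences is at most

$$\frac{\sqrt d}{2s}\|x-v\|_1\le\frac{\rho d}2=\frac K8. \tag{6}$$

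**Many shifts per round.** For each sample, draw a fresh $\xi$ at the start of the round and use the shift $[v]_\xi$. Return $\nabla f([x]_\xi)$. This is a local estimator. By (6) and (F4), each sample is available except with probability $(e/4)^K$.

**One shift per round.** Now a single $\xi$, with shift $[v]_\xi$, must serve the whole round. First fix a point $x$ independent of $\xi$. Put $Y(\xi)=\nabla f([x]_\xi)$, so that $\mathbb EY=\nabla F_s(x)$ and $\mathbb E\|Y-\mathbb EY\|^2\le L^2s^2$.

Let $\xi'$ keep each coordinate of $\xi$ with probability $\tau$ and redraw it otherwise. The Efron–Stein decomposition (O'Donnell, 2014, Chapter 8) writes $Y=\sum_{k\ge0}Y_k$, with orthogonal terms and $Y_0=\mathbb EY$, such that

$$\mathsf N_\tau Y(\xi):=\mathbb E[Y(\xi')\mid\xi]=\sum_k\tau^kY_k(\xi).$$

Set $\delta=c/(dT^3)$, $J=\lceil8p^{-1}\log^2(2/\delta)\rceil$ and $h=p/(8J)$. Let $\mathsf T_J$ be the Chebyshev polynomial of degree $J$, and write

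$$\chi(z)=\mathsf T_J(e^hz)/\mathsf T_J(e^h)=\sum_{j=0}^J\chi_jz^j.$$

Then $\chi(1)=1$ and $\sum_j|\chi_j|\le e^{hJ}(1+\sqrt2)^J\le3^J$. Since $\mathsf T_J(e^h)\ge\frac12e^{J\sqrt h}\ge1/\delta$, we have $|\chi|\le\delta$ on $[0,e^{-h}]$. Therefore

$$\sum_j\chi_j\mathsf N_{e^{-jh}}Y=\nabla F_s(x)+\sum_{k\ge1}\chi(e^{-kh})Y_k,$$

and the last sum has $L^2$ norm at most $\delta Ls$. Estimate each conditional expectation from $\lceil9^J/\delta^2\rceil$ draws of $\xi'$. The resulting vector $\widetilde g$ satisfies $\mathbb E\|\widetilde g-\nabla F_s(x)\|\le2\delta Ls$.

Each draw resamples a coordinate with probability at most $Jh=p/8$. By (6) and (F4), the gradient at $[x]_{\xi'}$ is available except with probability $(e/4)^K$. The whole run uses $e^{O(J)}$ draws. Assumption 2 gives $K\ge CJ$, so the union bound over all draws is at most $1/24$.

Finally we handle the dependence of later queries on $\xi$. Return the rounding $g$ of $\widetilde g$ to a grid of spacing $Ls/\sqrt d$ with a fresh uniform offset. Let $g^\circ$ be the rounding of $\nabla F_s(x)$ to the same grid. Then $g^\circ$ is unbiased and $\|g^\circ-\beta\|\le2L(r+s)$, so $g^\circ$ is a local estimator. Moreover,

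$$\Pr(g\ne g^\circ)\le\frac{\sqrt d}{Ls}\,\mathbb E\|\widetilde g-\nabla F_s(x)\|_1\le2d\delta.$$

Consider the ideal run that uses $g^\circ$. It is independent of all the dithers $\xi$, so the bounds above apply at each of its queries. The actual run agrees with it until the first failure. The total failure probability is at most $1/24+CT^3d\delta\le1/12$. ∎

## C Lower bounds

Take $x^0=0$. Both families of submodels are invariant under scaling. It therefore suffices to construct hard functions with convenient constants, and to bound their error divided by $LR^2$ or $GR$.

### C.1 A chain with variable offsets

Put $n=T+1$, $\eta=1/(16n^{3/2})$ and $\varepsilon_0=1/(2\sqrt n)$. For a probability vector $\pi$ on $\{0,\dots,n\}$, let $m(\pi)=4\sum_{i=1}^n(n+1-i)\pi_i\in[0,4n]$. For $y\in\mathbb R^n$ and $\psi\ge\eta$, define

$$H_t(y,\psi)=\max_\pi\Big\{-\varepsilon_0\pi_0+\sum_{i=1}^n\pi_iy_i+m(\pi)\psi-\frac\eta2\sum_{i=1}^n\pi_i^2-\frac{\eta\,m(\pi)^2}{16n}\Big\}.$$

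The maximum is over $\pi$ supported in $\{0,\dots,t\}$. Write $H=H_n$. Each $H_t$ is convex, nondecreasing in $\psi$, and independent of $y_{t+1},\dots,y_n$. Also, $-\varepsilon_0\le H_t\le H$.

**Lemma 4.** Let $\delta:\mathbb R^d\to[0,\infty)$ be convex and 1-Lipschitz, and let $\delta^2/2$ be 1-smooth. For $\alpha>0$, put $\psi(x)=\sqrt{\eta^2+16\alpha^2\delta(x)^2}$.

(i) The function $H_t(y,\psi(x))$ is jointly convex. Under a displacement $(\Delta y,\Delta x)$, it increases by at most a linear term plus $(\|\Delta y\|^2+192n\alpha^2\|\Delta x\|^2)/(2\eta)$.

(ii) If $1\le t\le n$ and $|y_i|\le\alpha\delta(x)+3\eta/8$ for all $i\ge t$, then $H(y,\psi(x))=H_t(y,\psi(x))\ge0$.

(iii) If $y_i\le-3/(4\sqrt n)$ for all $i$, then $H(y,\eta)=-\varepsilon_0$.

*Proof.* (i) The function $\psi$ is convex and $4\alpha$-Lipschitz, and $H_t$ is nondecreasing in $\psi$. This gives joint convexity. Concavity of the square root gives

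$$\Delta\psi\le\langle\nabla\psi(x),\Delta x\rangle+8\alpha^2\|\Delta x\|^2/\eta.$$

Let $\pi$ be optimal at $(y,\psi)$. The objective at any other feasible $\pi'$ is lower by at least $\frac\eta2\sum_{i\ge1}(\pi_i'-\pi_i)^2+\frac\eta{16n}(m(\pi')-m(\pi))^2$. Completing squares yields

$$\Delta H_t\le\sum_{i\ge1}\pi_i\Delta y_i+m(\pi)\Delta\psi+\frac{\|\Delta y\|^2}{2\eta}+\frac{4n(\Delta\psi)^2}\eta.$$

Substitute the two bounds on $\Delta\psi$ and use $0\le m(\pi)\le4n$.

(ii) By Cauchy–Schwarz, $2|y_i|\le\frac12(4\alpha\delta)+\frac34\eta<\psi$ for $i\ge t$. The derivative of the objective in $\pi_i$ is

$$y_i+4(n+1-i)\Big(\psi-\frac{\eta\,m(\pi)}{8n}\Big)-\eta\pi_i,$$

and the bracket is at least $\psi/2$. For $i>t$, the derivative in $\pi_t$ exceeds that in $\pi_i$ by more than $-\psi+2\psi-\eta\ge0$. So the optimal $\pi$ has $\pi_i=0$ for $i>t$. Testing the point mass at $n$ gives $H\ge y_n+4\psi-\eta/2-\eta/n\ge0$.

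(iii) Here $y_i+4n\eta\le-\varepsilon_0$ for every $i$. ∎

Call unit vectors $w_1,\dots,w_n$ *admissible* if $|\langle w_i,w_j\rangle|\le1/(4n)$ for $i\ne j$. Write $Wx=(\langle w_i,x\rangle)_{i\le n}$ and $x^\circ=-n^{-1/2}\sum_iw_i$. For admissible vectors, $\|W\|^2\le2$, $\|x^\circ\|^2\le2$, and $Wx^\circ$ satisfies the hypothesis of (iii).

### C.2 Decoys: proof of Lemma 3

Draw the $u_j$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By (F2), all pairwise inner products are at most $\tau^2/2$ in absolute value, with probability at least $3/4$. On this event every vector $z$ satisfies

$$\#\{j:|\langle u_j,z\rangle|>\tau\|z\|\}\le2/\tau^2. \tag{7}$$

Indeed, $k$ such vectors with suitable signs give $k^2\tau^2\le\|\sum\pm u_j\|^2\le k+k^2\tau^2/2$.

The orthogonal projections of rank $d-K$ have a $\tau/2$-net in operator norm of size at most $(5/\tau)^{d^2}$. For $\Pi_0$ in the net, call a set $\{i,j\}$, possibly with $i=j$, *bad* if

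$$|u_i^\top\Pi_0u_j-q\mathbf 1_{i=j}|>\tau/2.$$

Disjoint sets are bad independently. By (F2), the probability that some $\Pi_0$ has $d^2$ disjoint bad sets is at most $(10\tau^{-1}N^2e^{-c\tau^2d})^{d^2}\le1/4$. Fix vectors for which this does not happen and the inner product bound holds.

Now let $\mathcal Q=v+E$, and let $\Pi$ project onto $E^\perp$. Take a net point within $\tau/2$ of $\Pi$, and let $B$ be the union of a maximal disjoint family of its bad sets. Then $|B|\le2d^2$, and every bad set meets $B$. Discard $j$ if any of the following holds:

- $j\in B$;
- $|\langle u_j,\Pi u_i\rangle|>\tau$ for some $i\in B$;
- $|\langle u_j,\Pi v\rangle|>\tau\|\Pi v\|$.

By (7), at most $8d^2/\tau^2$ indices are discarded. Each remaining $j$ satisfies $|u_i^\top\Pi u_j-q\mathbf 1_{i=j}|\le\tau$ for *all* $i$.

For such a $j$, put $\zeta=u_j-\Pi u_j/q$. Then $|\langle\zeta,u_i\rangle|\le2\tau/q$ for all $i$, so $|\langle\zeta,\cdot\rangle|\le2\tau\sqrt n/q$ on $P$. Also,

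$$\|\zeta\|^2=1+\frac{1-2q}{q^2}\,u_j^\top\Pi u_j\le\frac pq+\frac\tau{q^2}\le\frac2\omega.$$

Let $x\in\mathcal Q$ and $\delta=\mathrm{dist}(x,P)$. Since $\Pi x=\Pi v$, we have $\|\Pi v\|\le\|x\|\le\sqrt n+\delta$. Therefore

$$|\langle u_j,x\rangle|\le|\langle\zeta,x\rangle|+\frac{|\langle u_j,\Pi v\rangle|}q\le\frac{2\tau\sqrt n}q+\sqrt{\frac2\omega}\,\delta+\frac\tau q(\sqrt n+\delta).$$

Since $\tau/q\le p\le\omega^{-1/2}$, this proves (3). ∎

### C.3 Proof of the lower bounds in Theorem 1 and Corollary 1

Apply Lemma 3 with $\tau=pq/(128n^2)$ and $N=\lceil20n^2Md^2/\tau^2\rceil$, as Assumption 2 permits. Put $\alpha=3/\sqrt\omega$ and $\delta=\mathrm{dist}(\cdot,P)$. This $\delta$ satisfies the hypotheses of Lemma 4, and the right side of (3) is at most $\alpha\delta(x)+3\eta/8$.

Draw $w_1,\dots,w_n$ independently and uniformly from $\{u_1,\dots,u_N\}$, and set

$$f_t(x)=H_t(Wx,\psi(x)),\qquad f=f_n.$$

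If the $w_i$ are distinct, they are admissible. By Lemma 4 and (F6), $f$ is then convex and attains its minimum $-\varepsilon_0$ at $x^\circ\in P$. It belongs to both classes, with

$$R=\sqrt2,\qquad L=\frac{2+192n\alpha^2}\eta,\qquad G=1+16n\alpha.$$

Fix a method, and simulate it by answering round $t$ with $f_t$. Treat the output as a query in round $n=T+1$, by choosing a submodel that contains it. In this simulation, the submodels of round $t$ are independent of $w_t,\dots,w_n$.

Consider the event that the $w_i$ are distinct and that, for every $t$, each of $w_t,\dots,w_n$ satisfies (3) on every submodel of round $t$. Its probability is at least

$$1-\frac{n^2}N-\frac{8n^2Md^2}{\tau^2N}\ge\frac12.$$

On this event, Lemma 4(ii) gives $f=f_t$ on the submodels of round $t$. The gradients also agree there, because $f-f_t$ is nonnegative and differentiable. By induction, the simulation is the true run on $f$. Lemma 4(ii) also gives $f(\hat x)\ge0$.

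Hence, for some admissible choice of the $w_i$, the error is at least $\varepsilon_0$ with probability at least $1/2$. Both lower bounds in Theorem 1 follow from

$$\frac{\varepsilon_0}{LR^2}\ge\frac c{n^2(1+n/\omega)},\qquad\frac{\varepsilon_0}{GR}\ge\frac c{\sqrt n\,(1+n/\sqrt\omega)}.$$

For Corollary 1, let $f$ be $(L-\mu)$-smooth and satisfy Assumption 1. Then $f+\frac\mu2\|\cdot\|^2$ is $L$-smooth and $\mu$-strongly convex, and its minimizer has norm at most $R$. Error at most $\mu R^2/2$ on this function implies error at most $\mu R^2$ on $f$. If $T<cT_\star$, this contradicts Theorem 1. ∎

### C.4 Robust decoding: proof of the lower bound in Theorem 3

In this subsection, inner products and norms on $\mathbb R^d$ use averages: $\langle x,y\rangle=\frac1d\sum_ix_iy_i$ and $\|x\|_k^k=\frac1d\sum_i|x_i|^k$. For the Euclidean structure this is only a change of scale. Put

$$k=2\lceil\log(e/p)\rceil,\qquad\ell=\lceil Cn^3\log(Mn/p)\rceil.$$

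Assumption 2 gives $\ell\le p^2d$.

**A spread subspace.** Let $\mathcal V$ be the range of a Gaussian $d\times\ell$ matrix. Apply (F3) to the whole matrix, and to each submatrix of $j$ rows with $t^2=2\log(4^j\binom dj)$. With positive probability, every $h\in\mathcal V$ and every set $I$ of at most $\vartheta d$ coordinates, $0<\vartheta\le1$, satisfy

$$\|h\mathbf 1_I\|_2\le C\big(\sqrt{\vartheta\log(e/\vartheta)}+p\big)\|h\|_2. \tag{8}$$

Fix such a $\mathcal V$. At most $\vartheta d$ coordinates have $|h_i|>\|h\|_1/\vartheta$. For a small constant $\vartheta$, (8) shows that they carry at most half of $\|h\|_2^2$. Hence $\|h\|_1\ge c\|h\|_2$. If $|I|\le2K$, then $\|h\mathbf 1_I\|_1\le\sqrt{2p}\,\|h\|_2$. Since $p$ is small, it follows that

$$\|h\mathbf 1_{I^c}\|_1\ge c\|h\|_2\qquad(h\in\mathcal V,\ |I|\le2K). \tag{9}$$

**The decoder.** Define

$$\phi(r)=\max_z\Big\{\langle z,r\rangle-\tfrac12\|z\|_2^2-\tfrac12\|z\|_k^2\Big\}.$$

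Then $\phi=\nu^2/2$ for a norm $\nu\le\|\cdot\|_2$. By (F5), $\phi$ is 1-smooth in $\|\cdot\|_2$ and $1/k$-strongly convex in $\|\cdot\|_{k/(k-1)}\ge\|\cdot\|_1$. By (9), it is $c/k$-strongly convex in $\|\cdot\|_2$ along directions in $\mathcal V$.

For $r\ne0$, put $z=\nabla\phi(r)$ and $\sigma=\|z\|_k$. Optimality of $z$ gives

$$r_i=\Theta_\sigma(z_i),\qquad\Theta_\sigma(t):=t+\sigma^{2-k}t^{k-1}.$$

Consequently $\|r\|_1\le2\sigma$ and $\nu(r)^2=\|z\|_2^2+\sigma^2\ge\sigma^2$. For $r=0$, put $\sigma=0$.

Let $\mathcal B=\{a\in\mathcal V:\|a\|_2\le2\}$, and let $\hat a(x)$ minimize $\phi(x-a)$ over $a\in\mathcal B$.

**Lemma 5.** Let $\alpha=Cpk^{3/2}$. For every sparse submodel $\mathcal Q$ there is a set $\mathcal A\subset\mathcal B$ of at most $(n/p)^C$ points such that

$$\mathrm{dist}(\hat a(x),\mathcal A)\le\alpha\,\nu(x-\hat a(x))+\eta/8\qquad\text{for all }x\in\mathcal Q.$$

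*Proof.* Two points $x,x'\in\mathcal Q$ agree outside a set $I$ of size at most $2K$. Let $r=x-\hat a(x)$ and $r'=x'-\hat a(x')$, with associated $z,\sigma$ and $z',\sigma'$. Put $h=\hat a(x)-\hat a(x')$. Then $r'-r=h$ outside $I$. The optimality conditions for the two minimizers give

$$\langle z'-z,h\rangle\le0. \tag{10}$$

We claim that $\|h\|_2\le\alpha\sigma$ whenever $0<\sigma\le\sigma'\le(1+p^2/k)\sigma$.

First consider the coordinates in $I$. By Markov's inequality, at most a fraction $e^{-k}\le p^2$ of all coordinates have $|z_i|>e\sigma$. Apply Cauchy–Schwarz and (8) separately to those coordinates and to the rest of $I$:

$$|\langle z\mathbf 1_I,h\rangle|\le\big(\sigma\cdot Cp\sqrt k+e\sigma\sqrt{2p}\cdot C\sqrt{pk}\big)\|h\|_2\le Cp\sqrt k\,\sigma\|h\|_2.$$

The same bound holds for $z'$.

Outside $I$, write $h=D+D'$, where $D=\Theta_\sigma(z')-\Theta_\sigma(z)$ and $D'=\Theta_{\sigma'}(z')-\Theta_\sigma(z')$. We have

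$$\|D'\|_{k/(k-1)}=\big((\sigma'/\sigma)^{k-2}-1\big)\sigma'\le4p^2\sigma.$$

Hölder's inequality and (10) now give

$$\langle z'-z,D\mathbf 1_{I^c}\rangle\le Cp^2\sigma^2+Cp\sqrt k\,\sigma\|h\|_2. \tag{11}$$

Each $D_i$ has the sign of $z_i'-z_i$, and $|D_i|\le\Lambda_i|z_i'-z_i|$, where

$$\Lambda_i=1+(k-1)\sigma^{2-k}\max\{|z_i|,|z_i'|\}^{k-2}.$$

The average of the $\Lambda_i$ is at most $4k$. By Cauchy–Schwarz,

$$\|D\mathbf 1_{I^c}\|_1^2\le4k\,\langle z'-z,D\mathbf 1_{I^c}\rangle.$$

By (9), $\|D\mathbf 1_{I^c}\|_1\ge c\|h\|_2-4p^2\sigma$. Combining these bounds with (11) gives $\|h\|_2^2\le Ckp^2\sigma^2+Ck^{3/2}p\,\sigma\|h\|_2$, which proves the claim.

Now partition $\mathcal Q$ according to $\sigma$.

- If $\sigma\ge2/\alpha$, then $\|\hat a(x)\|_2\le\alpha\sigma$. Put $0$ in $\mathcal A$.
- If $\sigma,\sigma'\le c\eta$, then (9) gives $\|h\|_2\le C(\|r\|_1+\|r'\|_1)\le\eta/8$. One representative serves all such points.
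- Cover the remaining range by intervals whose endpoints have ratio $1+p^2/k$. By the claim, one representative serves each interval that occurs.

The number of representatives is at most $(n/p)^C$. Since $\sigma\le\nu(r)$, the lemma follows. ∎

**The hard function.** Draw $w_1,\dots,w_n$ independently and uniformly from the unit sphere of $\mathcal V$. Use Lemma 4 with $\delta=\nu$ and the $\alpha$ of Lemma 5. With $\lambda=Ck/\eta$, set

$$f_t(x)=\min_{a\in\mathcal B}\Big\{H_t\big(Wa,\psi(x-a)\big)+\lambda\phi(x-a)\Big\},\qquad f=f_n.$$

The expression in braces is jointly convex, so $f_t$ is convex. Fixing a minimizing $a$ and varying $x$, Lemma 4(i) and (F6) show that $f_t$ is smooth with $L=\lambda+192n\alpha^2/\eta$. If the $w_i$ are admissible, $f$ attains its minimum $-\varepsilon_0$ at $x^\circ$, with $a=x^\circ$.

Every minimizing $a$ is close to $\hat a=\hat a(x)$. Indeed, $H_t(Wa,\psi)$ is 1-Lipschitz in $a$ for fixed $\psi$, it is nondecreasing in $\psi$, and $\psi(x-a)\ge\psi(x-\hat a)$. Comparing $a$ with $\hat a$ and using strong convexity gives

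$$\frac{c\lambda}k\|a-\hat a\|_2^2\le\lambda\big(\phi(x-a)-\phi(x-\hat a)\big)\le\|a-\hat a\|_2.$$

So $\|a-\hat a\|_2\le\eta/8$, for every $t$.

Simulate the method as in C.3. By (F1) and the choice of $\ell$, the following holds with probability at least $1/2$. The $w_i$ are admissible, and $|\langle w_i,a'\rangle|\le\eta/8$ whenever $i\ge t$ and $a'$ lies in the set $\mathcal A$ of a submodel of round $t$.

On this event, take $x$ in such a submodel and any $a\in\mathcal B$ within $\eta/8$ of $\hat a(x)$. Lemma 5 gives

$$|\langle w_i,a\rangle|\le\alpha\,\nu(x-a)+3\eta/8\qquad(i\ge t).$$

The minima defining both $f(x)$ and $f_t(x)$ are attained among these $a$. By Lemma 4(ii), $f(x)=f_t(x)\ge0$. Since $f\ge f_t$ everywhere, the gradients agree at $x$ as well.

Thus the simulation is the true run, and its error is at least $\varepsilon_0$. With $R=\sqrt2$,

$$\frac{\varepsilon_0}{LR^2}\ge\frac c{n^2(k+np^2k^3)}\ge\frac c{\log^3(1/p)}\min\Big\{\frac1{T^2},\frac1{p^2T^3}\Big\}.\qquad∎$$
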